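# Vote Trading That Benefits Every Trader under Symmetric Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A vote trade imposes a cost on the voters outside it, and Jones showed that one-for-one swaps between privately informed voters often lower group welfare. We show that suitable terms of trade repay this cost in full. Voters draw their utilities independently from a point-symmetric density and are paired at random. Votes are divisible, and ties are settled by a casting vote of random weight. We study equilibria that treat all voters, and opposite types, alike. We give a single trading rule under which almost every type of paired voter is strictly better off than under majority rule. This holds in every such equilibrium, for every such density, every group size, and any number of issues from two upward. When the group size is even, everyone is paired. Among rules that transfer votes according to the difference of two claims, we find the sharp curvature threshold for this protection in large groups. Finally, for two issues and positive densities with the symmetries of the square, a pairwise rule tuned to the density asymptotically recovers at least half of the gain available to any mechanism without money.

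## 1 Introduction

Majority rule gives an indifferent voter the same say as one with everything at stake. When a group faces several issues, its members can try to correct this by exchanging votes. Buchanan and Tullock [1] and Coleman [2] expected such exchanges to be as useful as trade in ordinary goods. Riker and Brams [3] objected that each trade changes the decision for everyone, so a voter can gain from her own trades and lose more from those of others. The balance between these effects is the main question of the subject; see the survey [4], and [5, 6] for dynamic and competitive models.

Jones [7] posed the question for voters who know only the distribution of one another's utilities. Two anonymous partners may swap a vote on one issue for a vote on another. He computed the equilibria and found that the effect on welfare depends on the distribution and is typically negative. With eleven voters and uniform utilities, only one trade in nine helps the group. He treated simultaneous trading by all pairs through an approximation, and suggested that the group might gain if traders showed restraint.

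We ask whether the terms of trade can supply that restraint. Is there one rule for bilateral vote-for-vote exchange that benefits the voters, after all external costs are counted, without being tailored to their distribution?

Known positive results use other institutions. Xefteris and Ziros [8] trade votes for money under power sharing, and Jackson and Sonnenschein [9] link a growing number of decisions through quotas that depend on the prior. Hortala-Vallve [10] and Kim [11] design centralized voting rules that respond to intensity. The closest result is that of Casella and Gelman [12]: in large symmetric referenda, a bonus vote of suitable size raises ex ante welfare. There the suitable size depends on the distribution, and no votes pass between voters.

Our rule is short. Each voter names a nonnegative vector of length $1/2$, with one coordinate per issue. On each issue, the partner who named more receives half the difference, in votes, from the other. The quadratic budget comes from Hylland and Zeckhauser [13] (see also [14]), and balancing an exchange by charging each report to the other party recalls d'Aspremont and Gérard-Varet [15]. We change Jones's setting in two ways: votes can be divided, and the casting vote has a random weight. Neither change affects any decision in the absence of trade.

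The paper makes three contributions. All concern point-symmetric densities, the class for which Jones established his naive equilibrium, and the equilibria defined in Section 2.1.

First, the rule benefits almost every type of paired voter at every group size (Theorem 1). Voters fully anticipate the other trades, and no approximation is involved.

Second, a single number, the curvature of the menu of claims, decides which rules of this form protect all traders in large groups. Curvature above $1/2$ suffices, while curvature below $1/2$ allows group welfare to fall (Theorem 2). One-for-one swaps have curvature zero.

Third, for two issues and positive, fully symmetric densities, one round of pairwise trade can asymptotically achieve at least half of the gain of any mechanism without money (Theorem 3). For uniform utilities we find the best pairwise system exactly in the limit.

## 2 A Model of Trading Divisible Votes

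There are $n\ge2$ voters and $k\ge2$ issues. Each voter privately and independently draws a type $u\in[-1,1]^k$ from a density $f$. We assume throughout that $f$ is **point symmetric**, meaning $f(u)=f(-u)$. Issues may be correlated and may differ in importance.

Let $x_j=1$ if issue $j$ passes and $x_j=-1$ otherwise. A voter receives $u\cdot x$, and **group welfare** is the expected sum of these payoffs. Deciding by coin toss gives every type zero. We write $|u|=(|u_1|,\dots,|u_k|)$ and use $\|\cdot\|$ for the Euclidean norm.

A trading rule is given by a **menu**, a nonempty compact set $D\subset[0,2]^k$ of claims. For almost every $w\in(0,\infty)^k$, the function $c\mapsto w\cdot c$ has a unique maximizer $a(w)$ on $D$. To exclude redundant claims, we require the unique maximizers to be dense in $D$. The game has three stages.

1. Each voter learns her type and chooses a claim from $D$.
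2. The voters are split at random into $m=\lfloor n/2\rfloor$ pairs. A voter who claims $c$ and whose partner claims $c'$ ends with $1+(c_j-c_j')/2$ votes on issue $j$.
3. Paired voters cast their holdings for the side they prefer, which is optimal for them. A casting vote is added, with weight drawn from the density $\cos^2(\pi y/4)$ on $0<y<2$. Its direction is chosen sincerely by the unpaired voter if $n$ is odd, and by a fair coin if $n$ is even. The side with more votes wins.

Holdings are nonnegative, and every pair retains two votes on every issue. Without trade, the margin among paired voters is even, so the casting vote only breaks ties. The procedure is then ordinary majority rule, under which type $u$ receives $\beta_n\sum_j|u_j|$, where
$$\beta_n=p_m,\qquad p_l=\binom{2l}{l}4^{-l}.$$

The menu $\{(2,0),(0,2)\}$ produces Jones's one-for-one swaps. Our main examples are the **spherical menus**
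$$D_r=\{c\in[0,\infty)^k:\|c\|=r\},\qquad 0<r\le2.$$
Two different claims in $D_r$ always give each partner votes on one issue at the price of votes on another.

### 2.1 Nash Equilibria and Influence

An **equilibrium** means a Bayesian Nash equilibrium in which all voters use the same, possibly mixed, strategy, and types $u$ and $-u$ choose claims in the same way. Jones's naive equilibrium has both properties. Deviations are unrestricted.

Fix a common strategy that treats $u$ and $-u$ alike, and fix one issue. By point symmetry, a voter's position on that issue is a fair sign independent of her claim. Let $c,c'$ be independent claims on this issue. The net vote of a pair is distributed as
$$X=\begin{cases}\pm2&\text{with probability }1/4\text{ each},\\ c-c'&\text{with probability }1/2.\end{cases}$$
The signed casting vote $U$ has density $\rho(y)=\frac14(1+\cos\frac{\pi y}{2})$ on $[-2,2]$. Let $S$ be the sum of $m-1$ independent copies of $X$, and define
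$$G(y)=\mathbb E\operatorname{sgn}(y+S+U),\qquad g=G'(0),\qquad \Phi(a)=\tfrac12G(2)+\tfrac12\mathbb E\,G(a-c).\tag{1}$$
The **influence** $\Phi(a)$ is the expected decision when a given paired voter supports the issue and claims $a$. Its two terms correspond to a partner who agrees and a partner who disagrees. Restoring the issue subscripts, a paired voter of type $u$ who claims $a\in D$ receives
$$\sum_j|u_j|\,\Phi_j(a_j).\tag{2}$$
An unpaired voter's claim has no effect, so best replies are the maximizers of (2).

**Lemma 1.** *An equilibrium exists. If $k=2$ and both $f$ and $D$ are invariant under exchanging the issues, some equilibrium has this invariance too.*

*Proof.* We use the standard argument of [16]. The joint laws of $(|u|,c)$ with the prescribed first marginal form a weakly compact convex set. Assign to each law the set of laws concentrated on best replies to it. Since $U$ has a density, (2) is jointly continuous in the type, the claim and the law. The correspondence therefore has nonempty convex values and a closed graph, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. For the second statement, restrict the argument to invariant laws. ∎

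Our main estimate compares a voter's influence with what she would have if nobody traded:
$$\Phi(a)-\beta_n\ \ge\ \frac g2\Big(\mathbb E(a-c)-C\,\mathbb E(a-c)^2\Big).\tag{3}$$
The first term is the return on the votes she expects to acquire. The second covers the cost of all the other trades, as well as the nonlinearity of $G$.

**Lemma 2.** *Let $c$ be any random variable in $[0,2]$, let $a\in[0,2]$, and put $\sigma=\sqrt{1+\operatorname{Var}(c)/2}$.*

*(a) If $a$ and $c$ lie in $[0,1/2]$, then $g>0$ and (3) holds with $C=5/4$ for every $n\ge2$.*

*(b) For each $C>1/2$ there is an $n_0$, depending only on $C$, such that $g>0$ and (3) holds for all $n\ge n_0$.*

*(c) As $n\to\infty$, uniformly in $a$ and in the law of $c$,*
$$\frac g{\beta_n}=\frac1\sigma+o(1),\qquad \frac{\Phi(a)}{\beta_n}=\frac{1+(a-\mathbb Ec)/2}{\sigma}+o(1).$$

*Proof.* See Appendix A. ∎

Part (c) says that influence in a large group is proportional to a voter's expected holdings divided by the root mean square of all holdings. The denominator expresses the Riker–Brams externality. A similar ratio underlies the analysis in [12].

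### 2.2 Group Welfare

Define the **curvature** $\kappa(D)$ as the supremum of the numbers $\kappa\ge0$ with the following property: for every $w\in[0,\infty)^k$ there is an $a\in D$ such that
$$\sum_jw_j(a_j-c_j)\ \ge\ \kappa\sum_jw_j(a_j-c_j)^2\qquad\text{for all }c\in D.\tag{4}$$
High curvature means that a voter profits substantially from any partner whose claim differs from hers.

**Lemma 3.** *For every $k\ge2$,*
$$\kappa(D_r)=\frac{r_*}{2r},\qquad\text{where}\quad r_*=\frac{8}{1+3\sqrt3}\approx1.291.$$

*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $n\ge2$ and $k\ge2$, let $f$ be any point-symmetric density, and use the menu $D_{1/2}$. In every equilibrium, a paired voter of any type with nonzero coordinates has a strictly higher expected payoff than under majority rule.*

*Proof.* Set $C=5/4$. By Lemma 3 we can choose $\kappa$ with $C<\kappa<\kappa(D_{1/2})$. Given a type $u$, put $w_j=|u_j|g_j$ and take $a$ from (4). Let $c$ be a claim drawn from the equilibrium distribution. By (2), (3) and (4), claiming $a$ improves on the majority-rule payoff by at least
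$$\frac{\kappa-C}{2}\sum_j|u_j|\,g_j\,\mathbb E(a_j-c_j)^2.\tag{5}$$
A best reply does at least as well. If $c$ is not almost surely constant, (5) is positive for every type with nonzero coordinates.

Suppose $c$ were constant. Then no votes change hands, so almost every type gains zero. The $g_j$ are all equal, so $a=|u|/(2\|u\|)$. This differs from $c$ for almost every $u$, making (5) positive, a contradiction. ∎

Dispersion among the other voters' claims dilutes a voter's influence. Her partner is drawn from the same population, so that dispersion also gives her a profitable trade. The curvature of the menu makes the second effect the larger one.

**Corollary 1.** *In the setting of Theorem 1, if $n$ is even, every voter gains for almost every realization of her type, and group welfare strictly increases. If $n$ is odd, group welfare exceeds $1-1/n$ times its value under majority rule.*

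*Proof.* For even $n$ everyone is paired. For odd $n$ the unpaired voter has a nonnegative expected payoff. ∎

Some exception for odd $n$ is unavoidable. If all intensities lie in $(1-1/n,1]$, majority rule maximizes total utility in every realization, and no mechanism can raise welfare. For a fixed density the exception disappears as the group grows, as we show next.

## 3 Vote Trading in Large Groups

Define **normalized welfare** as group welfare divided by $n\beta_n\sim\sqrt{2n/\pi}$. Under majority rule it equals $V_0=\sum_j\mathbb E|u_j|$.

**Lemma 4.** *Fix $f$ and $D$. Take equilibria with $n\to\infty$ along which the numbers $\sqrt{1+\operatorname{Var}(c_j)/2}$ converge, with limits $\sigma_j$. Then the claim of type $u$ converges in probability to $c=a(|u_1|/\sigma_1,\dots,|u_k|/\sigma_k)$. This limit satisfies $\sigma_j^2=1+\operatorname{Var}(c_j)/2$, and normalized welfare converges to*
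$$\sum_j\frac{\mathbb E|u_j|+\frac12\operatorname{Cov}(|u_j|,c_j)}{\sigma_j}.\tag{6}$$

*Proof.* By Lemma 2(c), the payoff (2) divided by $\beta_n$ is uniformly close to $\sum_j|u_j|a_j/(2\sigma_j)$ plus a term independent of $a$. This linear function has a unique maximizer for almost every $u$, so best replies converge to it. Bounded convergence gives the rest. The unpaired voter contributes at most $k=o(n\beta_n)$. ∎

**Corollary 2.** *Fix a point-symmetric density $f$ and a menu $D_r$ with $r<r_*$. There is a $\gamma>0$ such that, for all large $n$ and in every equilibrium, every type receives at least $1+\gamma$ times its majority-rule payoff. Here payoffs are evaluated before the pairing, and $n$ may be odd.*

*Proof.* Every possible limiting claim in Lemma 4 has positive variance in each coordinate, because $f$ is a density and $k\ge2$. By passing to subsequences, the equilibrium variances are therefore bounded below by some $v_0>0$ for large $n$.

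Choose $1/2<C<\kappa<\kappa(D_r)$. By Lemma 2(b), the bound (5) applies for large $n$. In it, $\mathbb E(a_j-c_j)^2\ge v_0$, and $g_j\ge\beta_n/2$ by Lemma 2(c). Paired voters thus gain a fixed fraction of their majority-rule payoff. A voter is unpaired with probability at most $1/n$, and her expected payoff is then nonnegative. ∎

Call a menu **harmless at size $n$** if, for every point-symmetric density and every equilibrium, no type of paired voter is worse off than under majority rule.

**Theorem 2.** *Let $D$ be a menu.*

*(a) If $\kappa(D)>1/2$, then $D$ is harmless at every size $n\ge n_0$, where $n_0$ depends only on $\kappa(D)$.*

*(b) If $\kappa(D)<1/2$, then for every sufficiently large $n$ there are a point-symmetric density and an equilibrium with strictly lower group welfare than majority rule. In particular, the construction shows that $D$ is not harmless at size $n$.*

*Proof.* For (a), choose $1/2<C<\kappa<\kappa(D)$ and derive (5) from Lemma 2(b). For (b), see Appendix C. ∎

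The critical radius for spherical menus is therefore $r_*$, whatever the number of issues.

At the other extreme, every finite menu with at least two claims has curvature zero. Indeed, some positive $w$ has two distinct maximizers, and then (4) fails for every $\kappa>0$. The possibility of harm found by Jones thus persists for every such finite menu, at any exchange rates and however small the amounts traded.

## 4 Optimal Pairwise Trading

We now let the rule depend on $f$ and ask how much pairwise trade can achieve. In this section $k=2$, and $f$ is positive almost everywhere and invariant under the eight symmetries of the square. This includes Jones's uniform, triangular and V-shaped examples.

A **mechanism** is any game without money that ends in a possibly random decision $x$, together with any Bayesian Nash equilibrium of that game. A **pairwise system** is a mechanism in which each random pair bargains on its own, after any public randomization. The partners may follow any protocol and may reveal their positions. They end by dividing their two votes on each issue, and stage 3 follows. Let $V_{\rm all}$ and $V_{\rm pair}$ be the upper limits, as $n\to\infty$, of the supremum of normalized welfare over these two classes.

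Let $\mathcal C\subset L^2(f;\mathbb R^2)$ consist of the maps $q$ for which there is a nonempty compact convex set $K$ such that $q(u)$ maximizes $u\cdot z$ over $z\in K$ for almost every $u$. Appendix D shows that $\mathcal C$ is a closed convex cone. Let $\varphi$ be the point of $\mathcal C$ nearest to the identity map $u\mapsto u$, and put
$$\mu=\mathbb E|u_1|,\qquad \nu=\mathbb E|\varphi_1|,\qquad \lambda=(\mathbb E\varphi_1^2)^{1/2}.$$
This use of convexity to handle incentives follows Rochet [17] and Rochet and Choné [18].

**Theorem 3.** *Under the assumptions of this section, there are a menu and a sequence of equilibria whose normalized welfare converges to*
$$V=\frac{\sqrt2\,(\lambda^2+\mu\nu)}{\sqrt{\lambda^2+\nu^2}},\qquad\text{and}\qquad V-V_0\ \ge\ \tfrac12\,(V_{\rm all}-V_0).$$
*Moreover, $V_{\rm all}\le2\lambda$ and $V_{\rm pair}\le\sqrt{2(\lambda^2+\nu^2)}$. If $\nu=\mu$, this menu is asymptotically optimal among all pairwise systems.*

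*Proof.* See Appendix D. ∎

For the uniform density $V_0=1$ and $\nu=\mu$. Appendix E derives the following limits, using equilibria that treat the two issues alike.

| System | Limiting normalized welfare |
|---|---|
| One-for-one swaps | $7/(3\sqrt6)\approx0.953$ |
| Majority rule | $1$ |
| $D_{1/2}$, harmless at every size | $\approx1.024$ |
| $D_{5/4}$, harmless at all large sizes | $\approx1.041$ |
| Best pairwise system | $\sqrt{17/18+4/(9\pi)}\approx1.042$ |
| Any mechanism without money | at most $1.083$ |

In this example a harmless rule that makes no use of $f$ obtains more than 97% of the largest gain possible through pairwise trade.

## 5 Discussion

Under one-for-one exchange, the sign of the welfare effect depends on the distribution of utilities, even among point-symmetric distributions. Within that class, and for the equilibria studied here, the dependence can be removed by changing the terms of trade. One rule benefits the traders for every density and every group size. It needs no money and no transfers to bystanders, because each trader is compensated for the other trades through her own.

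The assumptions mark the limits of this conclusion. Point symmetry makes every issue evenly contested in advance, and we prove nothing about issues with a predictable majority. We do not analyze equilibria in which voters use different strategies or opposite types make different claims. Our proofs use both the divisibility of votes and the random weight of the casting vote. Theorem 2 leaves open the boundary case $\kappa(D)=1/2$, and the radius $1/2$ in Theorem 1 is not claimed to be the largest that works at every size. It would also be useful to know how much more can be gained, without losing the protection, from several rounds of trading.

## Appendix A. Proof of Lemma 2

Put $N=m-1$, $p=p_N$ and $v=\operatorname{Var}(c)$. Write $S=L+Z$, where $L$ comes from the pairs that agree and $Z$ from those that disagree. Then $L$ is a sum of $2N$ independent fair signs, so $\mathbb P(L=0)=p$.

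The characteristic functions of $U$ and $X$ are
$$\hat\rho(t)=\frac{\sin2t}{2t\,(1-4t^2/\pi^2)},\qquad \chi(t)=\cos^2t-\eta(t),$$
where
$$0\le\eta(t)=\tfrac12\big(1-|\mathbb Ee^{itc}|^2\big)\le\min\{vt^2/2,\ 1/2\}.$$
Subscripts $\pm$ denote positive and negative parts. We have $\chi_+\le\cos^2t$ and $\chi_-\le\min\{\eta,\frac12(\cos2t)_-\}$. Fourier inversion and Wallis's integral give
$$G(y)=\frac2\pi\int_0^\infty\frac{\sin ty}{t}\,\hat\rho\,\chi^N\,dt,\qquad g=\frac2\pi\int_0^\infty\hat\rho\,\chi^N\,dt,\qquad p=\frac2\pi\int_0^{\pi/2}\cos^{2N}t\,dt.$$
Without trade, $\eta=0$ and $G(2)=2\beta_n$. Setting $\Lambda=2\beta_n-G(2)$, we obtain from (1)
$$2\big(\Phi(a)-\beta_n\big)=\mathbb E\,G(a-c)-\Lambda.\tag{7}$$

**Step 1: the cost of the other trades.** We claim that
$$\Lambda\le vp/2\quad(N\le1),\qquad \Lambda\le v\big(p/2+0.29\cdot2^{-N}\big)\quad(N\ge2).\tag{8}$$
For $N=0$ we have $\Lambda=0$. For $N\ge1$,
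$$\Lambda=\frac2\pi\int_0^\infty\frac{\sin^22t}{2t^2(1-4t^2/\pi^2)}\big(\cos^{2N}t-\chi^N\big)\,dt.$$
The kernel is nonpositive for all $t>\pi/2$. This is the reason for our choice of $\rho$, the Hann window of signal analysis.

First replace $\chi$ by $\chi_+$. We have
$$0\le\cos^{2N}t-\chi_+^N\le\tfrac12Nvt^2\cos^{2N-2}t.\tag{9}$$
Discarding $t>\pi/2$ and using $\hat\rho\le1$ bounds the resulting expression by
$$\frac v\pi\int_0^{\pi/2}t\,N\sin2t\,\cos^{2N-2}t\,dt=\frac v\pi\int_0^{\pi/2}\cos^{2N}t\,dt=\frac{vp}2.$$
For $N=1$, (9) holds with $\chi$ itself, so no replacement is needed.

For $N\ge2$ we have $\chi_-^N\le\frac12vt^2\,2^{1-N}(\cos2t)_-$. Substituting $t=\pi s/2$ shows that the replacement costs at most $v2^{-N}I/2$, where
$$I=\int_0^\infty\frac{\psi(s)}{|1-s^2|}\,ds,\qquad \psi(s)=\sin^2(\pi s)\,(\cos\pi s)_-.$$
The function $\psi$ is even and has period 2. By partial fractions, each of the ranges $[0,1]$ and $[1,\infty)$ contributes $\frac12\int_0^2\psi(1+y)\,dy/y$. Hence
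$$I=\int_0^2\frac{\sin^2(\pi y)(\cos\pi y)_+}{y}\,dy\le\int_0^{1/2}\pi\sin\pi y\cos\pi y\,dy+\frac23\cdot\frac1{3\pi}<0.58.$$
This proves (8). Since $2^Np_N\ge3/2$ for $N\ge2$, it follows that $\Lambda\le0.7\,vp$ for all $N$.

**Step 2: near linearity.** Condition on $Z$ and on which pairs agree. Then $L$ lies on a lattice of spacing 4, and its most likely value is $0$ or $\pm2$. An open interval of length 4 contains at most one lattice point. Thus, for every $y$,
$$\mathbb P(|S-y|<2)\le\mathbb P(L=0)+\mathbb P(L=2)\le2p.$$
Now $G'(y)=2\,\mathbb E\rho(y-S)$ is even. The derivative $\rho'$ is Lipschitz, with $|\rho''|\le\pi^2/16$ on $(-2,2)$ and $\rho''=0$ outside $[-2,2]$. Therefore $G''(0)=0$ and $|G'''|\le\pi^2p/4$ almost everywhere, so
$$|G(y)-gy|\le\frac{\pi^2}{24}\,p\,|y|^3.\tag{10}$$

**Step 3: if $v\le1/16$, then $g\ge3p/4$.** For $N=0$ we have $g=p=1$.

For $1\le N\le5$, use $2\rho(z)\ge1-\pi^2z^2/16$ and $\mathbb E[Z^2;L=0]=Nvp_{N-1}$. These give
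$$g\ge\mathbb E[2\rho(Z);L=0]\ge p\Big(1-\frac{\pi^2}{256}\cdot\frac{2N^2}{2N-1}\Big)>0.78\,p.$$

Now let $N\ge6$. On $[0,\infty)$, the function $\hat\rho$ is negative only on the intervals $(\pi l,\pi l+\pi/2)$ with $l\ge1$. There $|\hat\rho|\le\sin(2t)/(6\pi l^3)$. Consequently
$$\frac2\pi\int_0^\infty\hat\rho_-\cos^{2N}t\,dt\le\frac{\zeta(3)}{3\pi^2(N+1)}<\frac{0.041}{N+1}.$$
The same estimate with exponent zero gives $\frac2\pi\int_0^\infty|\hat\rho|\le2\rho(0)+0.082<1.09$. So replacing $\chi$ by $\chi_+$ in the formula for $g$ costs at most $1.09\cdot2^{-N}$.

Since $\mathbb EU^2<2$, we have $\hat\rho\ge1-t^2$. By (9), on $[0,\pi/2]$,
$$\hat\rho\,\chi_+^N\ge\cos^{2N}t-t^2\cos^{2N}t-\tfrac N{32}\,t^2\cos^{2N-2}t.$$
The inequality $t\le\tan t$ gives $\frac2\pi\int_0^{\pi/2}t^2\cos^{2l}t\,dt\le p_{l-1}-p_l=p_l/(2l-1)$. Altogether,
$$\frac gp\ge1-\frac1{2N-1}-\frac{N^2}{16(2N-1)(2N-3)}-\frac{0.041}{(N+1)p_N}-\frac{1.09}{2^Np_N}.$$
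Each subtracted term decreases with $N$. At $N=6$, where $p_6=231/1024$, they are less than $0.091$, $0.023$, $0.027$ and $0.076$. Their sum is less than $1/4$.

**Proof of (a).** Here $v\le1/16$ and $|a-c|\le1/2$. Also $v\le\mathbb E(a-c)^2$. By (7), Step 1 and (10),
$$2\big(\Phi(a)-\beta_n\big)\ge g\,\mathbb E(a-c)-\Big(0.7+\frac{\pi^2}{48}\Big)p\;\mathbb E(a-c)^2.$$
Step 3 finishes the proof, because $\frac43(0.7+\pi^2/48)<5/4$.

**Proof of (c).** All estimates below are uniform in the law of $c$. Within distance $\pi/4$ of $\pi l$ we have $0\le\chi\le\cos^2t$ and $t|\hat\rho|=O(|\sin2t|/(1+l^2))$. Elsewhere $|\chi|\le1/2$, and $t|\hat\rho|$ is integrable. Hence
$$\int_0^\infty t\,|\hat\rho|\,|\chi|^N\,dt=O(1/N).$$
Since $|\sin z-z|\le z^2/2$, this gives
$$G(y)=gy+O(y^2/N).\tag{11}$$
It also shows that the range $t>\pi/4$ contributes $O(1/N)$ to $g$.

On $[0,\pi/4]$ we have $0\le\chi\le e^{-t^2}$ and $\chi=1-\sigma^2t^2+O(t^4)$. Substituting $t=s/\sqrt N$ and applying dominated convergence yields $g=(1/\sigma+o(1))/\sqrt{\pi N}$. Since $\beta_n\sim p\sim1/\sqrt{\pi N}$, part (c) follows from (1) and (11).

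**Proof of (b).** Fix $\tau>0$. If $v\le\tau$, then (8) and part (c) give
$$\Lambda\le vg\big(\tfrac12\sqrt{1+\tau/2}+o(1)\big).$$
If $v>\tau$, then (11), part (c) and $\sigma-1\le v/4$ give
$$\Lambda=2g(\sigma-1)+o(g)\le vg\big(\tfrac12+o(1)\big).$$
As $\tau$ is arbitrary, $\Lambda\le vg(\frac12+o(1))$ uniformly. Insert this bound and (11) in (7), and use $v\le\mathbb E(a-c)^2$. ∎

## Appendix B. Proof of Lemma 3

For $w\ne0$, the claim $a$ in (4) must maximize $w\cdot c$, so $a=re$ with $e=w/\|w\|$. Write $c=rb$. The left side of (4) is $\frac12r\|w\|\,\|e-b\|^2$. It follows that $\kappa(D_r)=1/(2rM)$, where
$$M=\sup\frac{\sum_je_j(e_j-b_j)^2}{\|e-b\|^2}$$
and the supremum is over distinct nonnegative unit vectors $e,b$. We show that $M=(1+3\sqrt3)/8$.

If every $e_j\le1/\sqrt2$, the ratio is at most $1/\sqrt2$, which is below this value. Otherwise we may suppose $e_1=\cos\alpha$ with $0\le\alpha<\pi/4$, and $b_1=\cos\theta$ with $0\le\theta\le\pi/2$. The other coordinates of $e$ are at most $\sin\alpha$. The coordinates after the first contribute at least $(\sin\alpha-\sin\theta)^2$ to $\|e-b\|^2$. The share of the first coordinate is therefore at most
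$$\sin^2\frac{\alpha+\theta}2\le\frac{1+\sin\alpha}2.$$
Since $\cos\alpha>\sin\alpha$, the ratio is at most
$$\tfrac12\cos\alpha\,(1+\sin\alpha)+\tfrac12\sin\alpha\,(1-\sin\alpha)\le\frac{3\sqrt3}8+\frac18.$$
Both terms are maximized at $\alpha=\pi/6$. Equality holds for $e=(\sqrt3/2,1/2,0,\dots,0)$ and $b=(0,1,0,\dots,0)$. ∎

## Appendix C. Proof of Theorem 2(b)

By compactness of $D$, the set of $w$ for which (4) can be satisfied with $\kappa=1/2$ is closed. Its complement is nonempty, so it contains a positive vector $w^0$ with a unique maximizer $a^0$. By the density of unique maximizers in $D$, there is a positive $w^1$ with a unique maximizer $a^1$ such that
$$\Delta=\sum_jw^0_j\Big[(a_j^0-a_j^1)-\tfrac12(a_j^0-a_j^1)^2\Big]<0.$$
Rescale both vectors to lie in $(0,1/2)^k$.

For a random $w$ whose maximizer is almost surely unique, define
$$J=\sum_j\mathbb E\Big[w_j\Big(1+\tfrac12\big(a_j(w)-\mathbb Ea_j(w)\big)-\sqrt{1+\tfrac12\operatorname{Var}a_j(w)}\Big)\Big].$$
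If $w=w^0$ with probability $1-\varepsilon$ and $w=\varepsilon w^1$ with probability $\varepsilon$, then $J=\varepsilon\Delta/2+O(\varepsilon^2)$. This is negative for small $\varepsilon$. Maximizers vary continuously at points where they are unique, so we may spread the two atoms over small balls. We obtain a density for $w$ on $(0,1/2)^k$ with $J<0$, and fix it.

For large $n$, apply the argument of Lemma 1 to types $w$ with payoff $\sum_jw_j\Phi_j(a_j)/g_j$. This payoff is continuous because the $g_j$ are positive and continuous in the law of claims. At the resulting fixed point, set
$$u_j=s_jw_j\beta_n/g_j,$$
where the $s_j$ are independent fair signs. Lemma 2(c) gives $\beta_n/g_j\le2$ for large $n$. Thus $u$ has a point-symmetric density on $[-1,1]^k$, and by (2) the fixed point is an equilibrium for this density.

By Lemma 2(c), the claims converge in probability to $a(w)$. A paired voter's ex ante gain over majority rule, divided by $\beta_n$, equals
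$$\sum_j\mathbb E\Big[w_j\,\frac{\Phi_j(c_j)-\beta_n}{g_j}\Big]\longrightarrow J<0.$$
So some paired types lose. The unpaired voter contributes $o(n\beta_n)$, and group welfare falls for all large $n$. ∎

## Appendix D. Proof of Theorem 3

**The cone.** Taking multiples and Minkowski sums of the sets $K$ shows that $\mathcal C$ is a convex cone. A measurable map $q$ belongs to $\mathcal C$ exactly when
$$u\cdot q(u)\ge u\cdot q(u')\tag{12}$$
for all $u,u'$ in some set $E$ of full measure. Necessity is clear. For sufficiency, apply (12) with finitely many $u\in E$ whose convex hull has the origin in its interior. This shows that $q(E)$ is bounded, and we take $K$ to be its closed convex hull. Condition (12) survives almost-everywhere limits, so $\mathcal C$ is closed.

The projection $\varphi$ therefore exists, is unique, and satisfies
$$\mathbb E[u\cdot q]\le\mathbb E[\varphi\cdot q]\quad\text{for all }q\in\mathcal C,\qquad \mathbb E[u\cdot\varphi]=\mathbb E\|\varphi\|^2.\tag{13}$$
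Let $K$ be the set belonging to $\varphi$. It is determined by its support function $u\cdot\varphi(u)$. By uniqueness, $\varphi$ and $K$ inherit the symmetries of the square. Hence $u_j\varphi_j\ge0$, $\mathbb E\varphi_j=0$ and $\mathbb E[u_j\varphi_j]=\lambda^2$. Taking $q=(\operatorname{sgn}u_1,0)$ in (13) gives $0<\mu\le\nu\le\lambda$.

**All mechanisms.** Let $u^i$ be the type of voter $i$, and put $Q_i(u)=\mathbb E[x\mid u^i=u]$. No type gains by imitating another, so $Q_i$ satisfies (12). By (13), group welfare is at most
$$\sum_{j=1}^2\mathbb E\Big[x_j\sum_i\varphi_j(u^i)\Big].\tag{14}$$
By the central limit theorem and uniform integrability, $\mathbb E|\sum_i\varphi_j(u^i)|\sim\lambda\sqrt{2n/\pi}$. Thus $V_{\rm all}\le2\lambda$.

**Pairwise systems.** Condition on the pairing and the public randomization, and fix an issue $j$. For a pair with types $u,u'$, let $R=\varphi_j(u)+\varphi_j(u')$. Put $Y=2\nu s$ if the partners share the position $s\in\{\pm1\}$, and $Y=R$ if they disagree.

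Given that they share the position $s$, their net vote is $2s$ however they divide their votes. On that event $x_j$ is conditionally independent of $R$, whose conditional mean is $2\nu s$. Hence $\mathbb E[x_jR]=\mathbb E[x_jY]$.

The variables $Y$ of different pairs are independent and identically distributed, with mean zero and
$$\mathbb EY^2=\tfrac12\cdot4\nu^2+\tfrac12\cdot2(\lambda^2-\nu^2)=\lambda^2+\nu^2.$$
Each term of (14) is at most $\mathbb E|\sum_{\rm pairs}Y|+\nu$. The central limit theorem gives $V_{\rm pair}\le\sqrt{2(\lambda^2+\nu^2)}$.

**The menu.** For positive $u$ with a unique maximizer $\varphi(u)$ in $K$, put $c(u)=\varphi(u)/\nu$. Let $D$ be the closure of the set of these claims.

To check that $D\subset[0,2]^2$, take $z\in K$. By symmetry and convexity, $K$ contains $(\pm|z_j|,0)$ and $(0,\pm|z_j|)$. So, for almost every $u$,
$$|z_j|\,\|u\|_\infty\le u\cdot\varphi(u)\le\|u\|_\infty\big(|\varphi_1(u)|+|\varphi_2(u)|\big).$$
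Cancelling $\|u\|_\infty$ and taking expectations gives $|z_j|\le2\nu$. Thus $D$ is a menu, and $a(|u|)=|\varphi(u)|/\nu$ almost everywhere.

Take the equilibria of Lemma 1 that treat the issues alike. In Lemma 4 we then have $\sigma_1=\sigma_2$, so every subsequential limiting claim is $|\varphi(u)|/\nu$. Its coordinates have mean 1, and $\sigma_j^2=(1+\lambda^2/\nu^2)/2$. Formula (6) gives the stated value $V$.

As a function of $\nu$, the derivative of $V$ has the sign of $\mu-\nu$. On $[\mu,\lambda]$ its minimum is therefore at $\nu=\lambda$. Hence
$$V\ge\mu+\lambda\ge\tfrac12(V_0+V_{\rm all}).$$
When $\nu=\mu$, the value $V$ equals the upper bound on $V_{\rm pair}$. ∎

## Appendix E. Welfare Derivations for the Uniform Density

In the sector $|u_2|<u_1$, the slope $t=u_2/u_1$ is uniform on $(-1,1)$ and independent of $u_1$, which has conditional mean $2/3$. Put
$$H(t)=\frac12+\frac2\pi+\frac2\pi\,t\arctan t.$$
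Define $h=\frac23u_1H(t)$ in this sector and extend it by symmetry. Then $\nabla h=\frac23(A,B)$, where
$$A=\frac12+\frac2{\pi(1+t^2)},\qquad B=\frac2\pi\Big(\arctan t+\frac t{1+t^2}\Big).$$
We have $H''=4/(\pi(1+t^2)^2)>0$, and the gradients agree across the diagonals because $A(1)=B(1)$. Thus $h$ is convex and positively homogeneous, so $\nabla h\in\mathcal C$.

Every $q\in\mathcal C$ is almost everywhere the gradient of a support function. In the sector, write that function as $u_1P(t)$, with $P$ Lipschitz. Let
$$T=tA-B=\frac t2-\frac2\pi\arctan t.$$
Then $T'=1-A$ and $T(\pm1)=0$. The sector's contribution to $\mathbb E[(u-\nabla h)\cdot q]$ is proportional to
$$\int_{-1}^1\big[(1-A)(P-tP')+(t-B)P'\big]\,dt=\int_{-1}^1(TP)'\,dt=0.$$
The other sectors behave in the same way. So $u-\nabla h$ is orthogonal to $\mathcal C$, and $\varphi=\nabla h$.

Taking $q=(\operatorname{sgn}u_1,0)$ gives $\nu=\mu=1/2$. Also
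$$2\lambda^2=\mathbb Eh=\frac49\int_0^1H\,dt=\frac49\Big(1+\frac1\pi\Big).$$
Theorem 3 now gives the last two rows of the table.

For one-for-one swaps, each limiting claim $c_j$ is $0$ or $2$ with equal probability. Formula (6) gives $(\frac12+\frac23)/\sqrt{3/2}=7/(3\sqrt6)$.

For spherical menus, put $\ell=\log(1+\sqrt2)$. Then $\mathbb E\|u\|=(\sqrt2+\ell)/3$ and $b:=\mathbb E(|u_1|/\|u\|)=(\sqrt2+\ell-1)/2$. Formula (6) for $D_r$ becomes
$$\frac{1+\frac r2\,(\mathbb E\|u\|-b)}{\sqrt{1+\frac{r^2}2\,(\frac12-b^2)}},$$
which is approximately $1.0242$ at $r=1/2$ and $1.0412$ at $r=5/4$.
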